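\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lip}{\ell_{\mathrm{Lip}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{On the Exact Length of Real Index Codes with Lipschitz Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Index Coding problem when each of the $k$ messages is a point of $[0,1]^n$ and the server broadcasts real numbers. The encoder is unrestricted and decoding is exact. The decoders must be Lipschitz, so that small errors in the broadcast or in the side information cause proportionally small errors in the output. We prove that, for every instance and every $n$, the least number of transmissions is
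\[
\min\{\ell^*(n),\ \lfloor\beta n\rfloor+1\},
\]
where $\ell^*(n)$ is the optimal length of a real linear code and $\beta$ is the broadcast rate of arbitrary codes over finite alphabets.

If the decoders must instead be differentiable, the answer is $\ell^*(n)$. The two answers can differ by a factor of $k^{1-o(1)}$. For the instance that El Rouayheb, Sprintson and Georghiades associate with a network on $m$ edges that is solvable over a finite alphabet, the Lipschitz optimum is $mn$ if the network has a real linear code of block length $n$, and $mn+1$ otherwise.
\end{abstract}

\section{Introduction}

In the Index Coding problem \cite{BK06,BBJK06}, a server broadcasts to clients that already know some of its messages and want others. El Rouayheb, Sprintson and Georghiades \cite{ESG08} reduced linear network coding to this problem. They used the reduction to exhibit two gains: vector linear codes can beat scalar linear codes, and non-linear codes can beat both. The reduction was later extended to non-linear codes \cite{EEL15}, and large gains of both kinds are known \cite{LS09,AHLSW08,BKL11}.

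These results concern finite alphabets. We ask what remains of the two gains when the messages and the transmissions are real numbers. Some regularity must be imposed, since a space-filling curve lets continuous decoders recover all messages from one transmission. We impose numerical stability: the error in a client's output must be at most a constant times the error in its inputs.

Consider three disjoint pentagons, with one real message and one client at each vertex. Each client wants its own message and knows those of its two neighbors. A scalar linear code needs three transmissions per pentagon, hence nine. Over a finite alphabet one can cut each message in half and send one sum of halves per edge, for a rate of $15/2$. It is tempting to do the same with the digits of real messages. However, a client whose side information changes from $0.4999$ to $0.5000$ then subtracts entirely different digits. Our results show that eight transmissions nevertheless suffice with Lipschitz decoders, while nine are needed with differentiable ones.

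Lipschitz decoding is the robustness requirement of the analog compression theory of Wu and Verd\'u \cite{WV10,WV12}, which is the closest earlier work on our model. For a memoryless source that mixes a discrete and an absolutely continuous law, they found that linear encoders attain the optimal rate. Schwartz and M\'edard \cite{SM14} studied network codes obtained from real linear solutions. Abelson \cite{A80} bounded smooth communication protocols by ranks of derivatives. We know of no earlier determination of the optimal length of non-linear real index codes.

\subsection*{Contributions}

First, we determine the optimal length under Lipschitz decoding, for every instance and block length $n$, in terms of two classical parameters (Theorem~\ref{th:main}). Every length above $\beta n$ is achievable, and no length below it is. The main difficulty is the critical length $\beta n$, which we show to be achievable only if a linear code achieves it. The proof needs no description of $\beta$ or of optimal finite codes.

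Second, we show that differentiable decoders allow no gain over linear codes (Theorem~\ref{th:smooth}). Passing from Lipschitz to differentiable decoders can raise the number of transmissions from $k^{o(1)}$ to $k^{1-o(1)}$.

Third, we apply the formula to the three instances of \cite{ESG08}. Wherever linear coding misses the lower bound of that paper on these instances, the cost under Lipschitz decoding is exactly one real number.

\section{Model}

\subsection{Finite Alphabets}

An instance $\mathcal I$ has messages $x_1,\dots,x_k$ and a nonempty set $R$ of clients. A client $(i,H)$ wants $x_i$ and knows $x_H=(x_j)_{j\in H}$, where $i\notin H$. Each message has $n$ coordinates, and we put $N=nk$.

Over an alphabet $\Sigma$ of size $q\ge2$, an index code of length $\ell$ is a map $f:\Sigma^N\to\Sigma^\ell$ such that $(f(x),x_H)$ determines $x_i$ for every client. As in \cite{ESG08}, $\lambda(n,q)$ is the least possible $\ell/n$. The \emph{broadcast rate} is
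\[
\beta=\inf_{n,q}\lambda(n,q).
\]
We call a set of message tuples \emph{recoverable} if, for every client $(i,H)$, any two of its elements that agree on $H$ also agree on message $i$. Thus a map is an index code exactly when all its fibers are recoverable. Throughout, we write
\[
\sigma=N-\beta n,
\]
so that $0\le\sigma\le N$. The following bound is known \cite{AHLSW08,M15}.

\begin{lemma}\label{lem:digital}
Every recoverable $C\subseteq\Sigma^N$ has $|C|\le q^{\sigma}$.
\end{lemma}
\begin{IEEEproof}
Assume $C\ne\emptyset$, identify $\Sigma$ with $\mathbb Z_q$, and let $\theta=|C|/q^N$. All translates of $C^t$ are recoverable at block length $nt$. By the union bound, $\lceil\theta^{-t}(Nt\ln q+1)\rceil$ random translates cover $\Sigma^{Nt}$ with positive probability. Naming a translate that contains the input is an index code. Hence $\beta nt\le t(N-\log_q|C|)+O(\log t)$. Divide by $t$ and let $t\to\infty$.
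\end{IEEEproof}

\subsection{Real Alphabets}

For a real vector, $|\cdot|$ denotes the maximum norm, and $B(z,r)$ is the open ball in this norm. A set is \emph{$r$-separated} if its distinct points are at distance at least $r$.

\begin{definition}[Real Index Code]
A real index code of block length $n$ and length $\ell$ consists of an arbitrary map $f:[0,1]^N\to\RR^\ell$ and decoders $\psi_{i,H}:\RR^{\ell+n|H|}\to\RR^n$ such that
\[
\psi_{i,H}(f(x),x_H)=x_i
\]
for all $x\in[0,1]^N$ and $(i,H)\in R$. It is \emph{stable} if all decoders are Lipschitz, and \emph{linear} if $f$ and all decoders are linear. The least lengths of stable and of linear codes are denoted by $\Lip(n)$ and $\ell^*(n)$.
\end{definition}

A linear map admits decoders if and only if its kernel is recoverable, and the decoders can then be chosen linear. Therefore
\begin{equation}\label{eq:lin}
\ell^*(n)=N-\max_V\dim V,
\end{equation}
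where $V$ ranges over the recoverable subspaces of $\RR^N$. For an instance given by a graph, $\ell^*(1)$ is its minrank over $\RR$.

We also need a quantitative form of recoverability. For a positive integer $L$, a set $K\subseteq\RR^N$ is \emph{$L$-recoverable} if
\[
|z_i-z'_i|\le L\,|z_H-z'_H|
\]
for all $z,z'\in K$ and $(i,H)\in R$.

We use three standard facts \cite{Mat95}.
\begin{itemize}
\item A Lipschitz map defined on a subset of a Euclidean space extends to a Lipschitz map on the whole space.
\item A Lipschitz map between Euclidean spaces is differentiable almost everywhere (Rademacher's theorem).
\item A sequence of measures of bounded mass on a compact set has a weakly convergent subsequence $\nu_j\to\nu$. The masses converge, and $\nu(U)\le\liminf\nu_j(U)$ for open $U$. In particular, each point of $\supp\nu$ is a limit of points $z^j\in\supp\nu_j$.
\end{itemize}

\section{Main Result}

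\begin{theorem}\label{th:main}
For every instance and every $n\ge1$,
\[
\beta n\ \le\ \Lip(n)\ =\ \min\{\ell^*(n),\ \lfloor\beta n\rfloor+1\}.
\]
\end{theorem}

We first construct stable codes of every length above $\beta n$. We then show that a stable code of length at most $\beta n$ has length exactly $\beta n$ and yields a linear code of that length.

\subsection{Lengths Above $\beta n$}

Writing a codeword with a sparse set of digits is a known protection against channel noise \cite{TK12}. We must also protect the side information, whose digits we cannot choose. It is enough to broadcast their parities.

\begin{lemma}\label{lem:achieve}
For every integer $\ell>\beta n$ there is a stable code of block length $n$ and length $\ell$, with codewords in $[0,1]^\ell$.
\end{lemma}
\begin{IEEEproof}
Choose $b,q$ such that $\lambda=\lambda(b,q)<\ell/n$, and let $Q=q^{bt}$. Repeating an optimal $(b,q)$ code $nt$ times gives an index code $g$ on $\{0,\dots,Q-1\}^N$ that takes at most $Q^{\lambda n}$ values. For large $t$, the pair $(g(d),\,d\bmod2)$ takes at most
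\[
2^NQ^{\lambda n}\le(Q/2)^\ell
\]
values. We can therefore label these pairs injectively by vectors of $\ell$ even digits in base $Q$. Let $e(d)$ be the label of the pair belonging to $d$. Fix a base-$Q$ expansion of every number in $[0,1]$, and define
\[
f\Bigl(\sum_{j\ge1}d_jQ^{-j}\Bigr)=\sum_{j\ge1}e(d_j)Q^{-j}.
\]

Suppose that two base-$Q$ expansions have digits of equal parity in each of the positions $1,\dots,j$, and that their values differ by less than $Q^{-j}$. Then their first $j$ digits agree. Indeed, at a first disagreement $s\le j$ the digits differ by at least two, while both tails lie in $[0,Q^{-s}]$.

Now fix a client $(i,H)$ and inputs $x,x'$, and put
\[
\delta=\max\{|f(x)-f(x')|,\ |x_H-x'_H|\}.
\]
Suppose $\delta<Q^{-j}$. The observation, applied to the codewords, gives $e(d_s)=e(d'_s)$ for $s\le j$. Hence $g(d_s)=g(d'_s)$ and $d_s\equiv d'_s\pmod2$ for these $s$. Applied a second time, it shows that the first $j$ digits of $x_H$ and $x'_H$ agree. Since $g$ is an index code, so do the first $j$ digits of $x_i$ and $x'_i$. Thus $|x_i-x'_i|\le Q^{-j}$.

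This holds for every $j\ge1$ with $\delta<Q^{-j}$, and always $|x_i-x'_i|\le1$. It follows that $|x_i-x'_i|\le Q\delta$. The map $(f(x),x_H)\mapsto x_i$ is therefore well defined and Lipschitz, and we extend it to the whole space.
\end{IEEEproof}

\subsection{The Critical Length}

A stable code of length $\beta n$ produces a recoverable set that is, at every scale, as large as Lemma~\ref{lem:digital} allows up to a constant factor. By magnifying this set, we arrange that each client either decodes linearly on its span or sees a null set as side information. If any client is of the second kind, many translates of the set can be used together, which contradicts its extremal size.

The magnification is the usual construction of tangent measures \cite[Ch.~14]{Mat95}. The idea that a set either has linear structure or grows when translates are added is familiar from inverse theorems for entropy \cite{H15}, although we do not use those theorems.

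\begin{lemma}\label{lem:pack}
Let $L$ be a positive integer and $0<r\le\rho$. Let $P\subseteq\RR^N$ be $r$-separated, with $\diam P\le\rho$. Suppose that, for all $z,z'\in P$ and $(i,H)\in R$,
\begin{equation}\label{eq:weak}
|z_H-z'_H|<r\ \Longrightarrow\ |z_i-z'_i|\le Lr.
\end{equation}
Then $|P|\le(3L+3)^N(\rho/r)^\sigma$.
\end{lemma}
\begin{IEEEproof}
The coordinatewise map $z\mapsto\lfloor z/r\rfloor$ is injective on $P$. Each coordinate of its image lies in an interval of $q=\lfloor\rho/r\rfloor+2\le3\rho/r$ integers. If two image points agree on $H$, their $i$th messages are at distance at most $L$. Hence the image points in any one residue class modulo $L+1$ form a recoverable set. Apply Lemma~\ref{lem:digital} to each of the $(L+1)^N$ classes.
\end{IEEEproof}

Every $L$-recoverable set satisfies \eqref{eq:weak} for all $r$.

\begin{definition}
A nonzero finite Borel measure $\nu$ on $\RR^N$ is \emph{$L$-extremal} if its support is compact and $L$-recoverable, and there is a constant $C_\nu$ such that
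\begin{equation}\label{eq:growth}
\nu(B(z,\rho))\le C_\nu\rho^\sigma
\end{equation}
for all $z\in\RR^N$ and $\rho>0$.
\end{definition}

\begin{lemma}\label{lem:exist}
If there is a stable code of length $\ell\le\beta n$, then $\ell=\beta n$ and an $L$-extremal measure exists for some $L$.
\end{lemma}
\begin{IEEEproof}
Let the positive integer $L$ be a Lipschitz constant for all decoders. Let $G$ be the closed set of pairs $(x,c)\in[0,1]^N\times\RR^\ell$ such that
\begin{equation}\label{eq:G}
\psi_{i,H}(c,x_H)=x_i\quad\text{for all }(i,H)\in R.
\end{equation}
The projections of the compact sets $G\cap\{|c|\le a\}$, $a=1,2,\dots$, cover $[0,1]^N$. By Baire's theorem, one of them contains a cube of positive side length. For each $x$ in this cube choose $c(x)$ with $(x,c(x))\in G$ and $|c(x)|\le a$.

For small $r$, the cube contains $\Omega(r^{-N})$ points of $r\mathbb Z^N$. Partition $[-a,a]^\ell$ into $O(r^{-\ell})$ cells of diameter at most $r/(2L)$. Some set $K_r$ of $\Omega(r^{-(N-\ell)})$ grid points has all its values $c(x)$ in one cell. For $x,x'\in K_r$ and any client,
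\[
|x_i-x'_i|\le\max\{r/2,\ L|x_H-x'_H|\}.
\]
The left side is zero or at least $r$, so $K_r$ is $L$-recoverable. Letting $r\to0$ in Lemma~\ref{lem:pack} gives $N-\ell\le\sigma$. Thus $\ell=\beta n$ and $|K_r|=\Omega(r^{-\sigma})$.

Let $\nu_r$ be the uniform probability measure on $K_r$. Applying Lemma~\ref{lem:pack} to $K_r\cap B(z,\rho)$ gives $\nu_r(B(z,\rho))\le C\rho^\sigma$ for $\rho\ge r$, with $C$ independent of $r,z,\rho$. Any weak limit of these measures as $r\to0$ is $L$-extremal.
\end{IEEEproof}

Fix this $L$. Among all $L$-extremal measures, choose $\nu$ so that the affine hull $V$ of its support has the least dimension. After a translation, $V$ is a linear subspace. The support is covered by $O(r^{-\dim V})$ balls of radius $r$, so \eqref{eq:growth} implies
\begin{equation}\label{eq:dim}
\dim V\ge\sigma.
\end{equation}
Write $V_H=\{v_H:v\in V\}$. Call a client $(i,H)$ \emph{linear} if $v\in V$ and $v_H=0$ imply $v_i=0$. Our aim is to show that all clients are linear.

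\begin{lemma}\label{lem:sing}
If $(i,H)$ is not linear, then $\dim V_H\ge1$, and there is a Borel set $Z\subseteq V_H$, of Lebesgue measure zero in $V_H$, such that $z_H\in Z$ for $\nu$-almost all $z$.
\end{lemma}
\begin{IEEEproof}
We first show that
\begin{equation}\label{eq:density}
\limsup_{r\to0}r^{-\sigma}\nu(B(z,r))>0
\end{equation}
for $\nu$-almost all $z$. Let $E_{\eta,j}$ be the closed set of $z\in\supp\nu$ such that $\nu(B(z,r))\le\eta r^\sigma$ for all $r\le1/j$. Take $r=1/j$. By Lemma~\ref{lem:pack}, a maximal $r$-separated subset of $E_{\eta,j}$ has at most $Cr^{-\sigma}$ points, with $C$ independent of $\eta$ and $j$. The balls of radius $r$ around them cover $E_{\eta,j}$, so $\nu(E_{\eta,j})\le C\eta$. These sets increase with $j$, and their union contains every point of the support where \eqref{eq:density} fails. Letting $\eta\to0$ proves the claim.

Since $\supp\nu$ is $L$-recoverable, there is a Lipschitz map $\phi:V_H\to\RR^n$ with $z_i=\phi(z_H)$ on $\supp\nu$. If $V_H=\{0\}$, then $z_i$ is constant on the support and the client is linear. Hence $\dim V_H\ge1$. Let $Z$ be a Borel null set in $V_H$ outside which $\phi$ is differentiable.

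Suppose that $z_H\notin Z$ with positive $\nu$-measure. Choose such a point $z\in\supp\nu$ that satisfies \eqref{eq:density}, and radii $r_j\to0$ with $\nu(B(z,r_j))\ge\eta r_j^\sigma$ for some $\eta>0$. Define
\[
\nu_j(E)=r_j^{-\sigma}\,\nu\bigl(z+r_j(E\cap B(0,1))\bigr).
\]
These measures have masses in $[\eta,C_\nu]$ and satisfy \eqref{eq:growth} with the same constant. Their supports are $L$-recoverable subsets of the closed unit ball of $V$. A subsequence therefore converges to an $L$-extremal measure $\nu'$ supported in $V$.

Each $v\in\supp\nu'$ is a limit of points $(z^j-z)/r_j$ with $z^j\in\supp\nu$. Writing $A$ for the derivative of $\phi$ at $z_H$, we obtain
\[
v_i=\lim_j\frac{\phi(z^j_H)-\phi(z_H)}{r_j}=Av_H.
\]
So $\nu'$ is supported in $\{v\in V:v_i=Av_H\}$. By the minimality of $\dim V$, this subspace equals $V$. The client is then linear, a contradiction.
\end{IEEEproof}

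\begin{lemma}\label{lem:all}
Every client is linear.
\end{lemma}
\begin{IEEEproof}
Suppose that some client is not linear. By Lemma~\ref{lem:sing} and inner regularity, there is a compact $K\subseteq\supp\nu$ with $\nu(K)>0$ such that, for every non-linear client $(i,H)$, the projection $K_H$ is null in $V_H$. Since $K_H$ is compact, the measure of its $r$-neighborhood in $V_H$ tends to zero with $r$.

Choose an integer $L'\ge L$ such that $|v_i|\le L'|v_H|$ for all $v\in V$ and all linear clients $(i,H)$. For $0<r\le1$, let $P_r$ be a maximal $r$-separated subset of $K$. By \eqref{eq:growth},
\[
|P_r|\ge c\,r^{-\sigma},\qquad c=\nu(K)/C_\nu>0.
\]

Fix an integer $M\ge2$, and choose $v^1,\dots,v^M$ independently and uniformly in the unit ball of $V$. Call $(z,a)\in P_r\times\{1,\dots,M\}$ \emph{bad} if
\[
|(z+v^a)_H-(z'+v^b)_H|<r
\]
for some non-linear client $(i,H)$, some $b\ne a$, and some $z'\in K$. Otherwise call it \emph{good}. For a fixed client and fixed $v^b$, the displayed event places $v^a_H$ in a translate of the $r$-neighborhood of $K_H$. The vector $v^a_H$ has a bounded density on $V_H$. Hence the probability that $(z,a)$ is bad tends to zero with $r$, uniformly in $z$ and $a$. For small $r$ we can thus fix the vectors so that at least half of the pairs are good.

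Let $P\subseteq V$ consist of the points $z+v^a$ with $(z,a)$ good. Two good pairs with the same $a$ give points at distance at least $r$, by the choice of $P_r$. So do two with different values of $a$, by goodness and the existence of a non-linear client. Thus $P$ is $r$-separated, and
\[
|P|\ge\tfrac12Mc\,r^{-\sigma},\qquad\diam P\le\rho:=\diam K+2.
\]

The set $P$ satisfies \eqref{eq:weak} with constant $L'$. For a linear client this follows from $P\subseteq V$. For a non-linear client, two points of $P$ whose projections on $H$ are closer than $r$ must come from the same translate of $K$, and that translate is $L$-recoverable. Lemma~\ref{lem:pack} now gives
\[
\tfrac12Mc\le(3L'+3)^N\rho^\sigma.
\]
The constants $c$, $L'$ and $\rho$ do not depend on $M$, so this fails for large $M$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Linear codes are stable, so Lemma~\ref{lem:achieve} shows that $\Lip(n)$ is at most the stated minimum. Conversely, take a stable code of length $\ell$. If $\ell>\beta n$, then $\ell\ge\lfloor\beta n\rfloor+1$. Otherwise $\ell=\beta n$ by Lemma~\ref{lem:exist}, and the subspace $V$ above is recoverable by Lemma~\ref{lem:all}. By \eqref{eq:lin} and \eqref{eq:dim}, $\ell^*(n)\le N-\sigma=\ell$.
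\end{IEEEproof}

\subsection{Differentiable Codes}

The gain over linear codes disappears once derivatives are available. Case (b) below is the familiar rank argument for smooth protocols \cite{A80}. Case (a) assumes nothing about the encoder.

\begin{theorem}\label{th:smooth}
A real index code of block length $n$ has length at least $\ell^*(n)$ in each of the following cases:
\begin{enumerate}
\item[(a)] all decoders are differentiable;
\item[(b)] the encoder is $C^1$ on $(0,1)^N$;
\item[(c)] the code is stable and the encoder is differentiable at some point of $(0,1)^N$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\ell$ be the length. By \eqref{eq:lin}, it suffices to find a recoverable subspace of dimension at least $N-\ell$.

(a) Define $G$ by \eqref{eq:G}, and let $\Theta(x,c)$ list the differences $x_i-\psi_{i,H}(c,x_H)$ over all clients. For $g\in G$, let $T_g=\ker D\Theta(g)$. If some $T_g$ has dimension at least $N$, then $\{u:(u,0)\in T_g\}$ has dimension at least $N-\ell$. On this subspace $u_i$ is a linear function of $u_H$ for every client, as required.

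Suppose instead that $\dim T_g\le N-1$ for all $g\in G$. For each $g$, choose a coordinate projection $\pi:\RR^{N+\ell}\to\RR^{N-1}$ that is injective on $T_g$. Then $|w|\le C(|\pi w|+|D\Theta(g)w|)$ for some $C$ and all $w$. As $\Theta$ vanishes on $G$, we have $D\Theta(g)(g'-g)=o(|g'-g|)$ for $g'\in G$. So there is an integer $j$ such that
\[
|g'-g|\le j\,|\pi(g'-g)|
\]
whenever $g'\in G$ and $|g'-g|\le1/j$. Classify the points of $G$ by $(\pi,j)$, and cut each class into countably many pieces of diameter at most $1/j$. Each piece is a Lipschitz image of a subset of $\RR^{N-1}$, so its projection on the message coordinates is null in $\RR^N$. These countably many projections cover $[0,1]^N$, a contradiction.

(b) For each client consider the rank of $Df(x)$ on $\{u:u_H=0\}$. These ranks are lower semicontinuous, so all are constant near a point $x$ that maximizes their sum. By the constant rank theorem, any $u\in\ker Df(x)$ with $u_H=0$ is tangent to a curve on which $f$ and $x_H$ are constant. Then $x_i$ is constant on the curve, so $u_i=0$. Hence $\ker Df(x)$ is recoverable.

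(c) Let $x$ be the given point. If $u\in\ker Df(x)$ and $u_H=0$, stability gives $t|u_i|\le L|f(x+tu)-f(x)|=o(t)$ as $t\downarrow0$. Again $u_i=0$.
\end{IEEEproof}

\section{Applications}

\subsection{Instances That Come From Networks}

We recall the reduction of \cite[Def.~4]{ESG08}. Let $\mathcal N$ be an acyclic network with $m$ edges. Each source message enters on its own input edge, and each output edge demands a source message. The instance $\mathcal I_{\mathcal N}$ has the source messages and one further message $y_e$ for each edge $e$. Its clients are as follows.
\begin{itemize}
\item For an input edge $e$, each of $y_e$ and its source message is wanted by a client that knows the other.
\item For any other edge $e$, a client wants $y_e$ and knows the messages of the parent edges of $e$.
\item For an output edge $e$, a client knows $y_e$ and wants the demanded source message.
\item For every $e$, a client wants $y_e$ and knows all source messages.
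\end{itemize}
By \cite[Lemmas~3 and~6]{ESG08}, $\beta\ge m$, with equality if $\mathcal N$ is solvable over a finite alphabet. The next lemma is a version of \cite[Thm.~5]{ESG08} that allows some slack.

\begin{lemma}\label{lem:net}
Suppose $\mathcal I_{\mathcal N}$ has $\ell^*(n)\le mn+s$, where $0\le s<n$ is an integer. Then $\mathcal N$ has a linear code with messages of dimension $n-s$ and edges of dimension $n$, both over $\RR$ and over some finite field.
\end{lemma}
\begin{IEEEproof}
Take a recoverable subspace $V$ of codimension at most $mn+s$. By the last group of clients, $V$ projects injectively to the source coordinates, with an image $V'$ of codimension at most $s$. For each source $i$, the space $V'$ contains a subspace $U_i$ of dimension $n-s$ supported on that source. On $V$, the other clients express each edge message linearly through its source or its parents, and each demand linearly through its output edge. Restricting to $\bigoplus_iU_i\subseteq V'$ gives the real code.

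The correctness of this code is a system of integer polynomial equations in its matrix entries. The entries generate a finitely generated ring, whose quotient by a maximal ideal is a finite field. The equations persist in that field.
\end{IEEEproof}

\begin{corollary}\label{cor:net}
The instance $\mathcal I_{\mathcal N}$ has $\Lip(n)=mn$ if and only if $\mathcal N$ has a real linear code of block length $n$. If $\mathcal N$ has no such code but is solvable over a finite alphabet, then $\Lip(n)=mn+1$.
\end{corollary}
\begin{IEEEproof}
Since $\beta\ge m$, Theorem~\ref{th:main} shows that $\Lip(n)=mn$ exactly when $\ell^*(n)=mn$. The latter gives a network code by Lemma~\ref{lem:net}. Conversely, a linear network code with global functions $f_e$ gives the index code $(y_e+f_e(x))_e$ of \cite{ESG08}, over any field. The last assertion is Theorem~\ref{th:main} with $\beta=m$.
\end{IEEEproof}

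\subsection{Block Encoding}

Witsenhausen \cite{W76} showed that block encoding does not help a sender who knows the side information of a single receiver. This fails in index coding \cite{ESG08}. In fact, $\lambda(1,2)$ is unbounded on instances with $\beta=2$ \cite{AHLSW08}. For stable real codes it holds again, up to one transmission.

\begin{corollary}
For every instance and every $n$,
\[
\Lip(1)\le\Lip(n)/n+1.
\]
Equality holds for the M-network instance when $n$ is even. For that instance, $\Lip(n)=mn$ for even $n$ and $\Lip(n)=mn+1$ for odd $n$. For the non-Pappus instance, $\Lip(1)=m+1$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{th:main} gives $\Lip(1)\le\beta+1$ and $\beta\le\Lip(n)/n$. The M-network has a routing solution for even $n$ \cite{MEHK03}, and no linear solution over a finite field for odd $n$ \cite{DFZ07}. The non-Pappus network has no scalar linear solution over any field, but has a ternary solution of block length two \cite[Thm.~9]{ESG08}. Apply Lemma~\ref{lem:net} and Corollary~\ref{cor:net}.
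\end{IEEEproof}

\subsection{Lipschitz vs. Differentiable Decoding}

The third network of \cite{ESG08} is the network $\mathcal N_3$ of Dougherty, Freiling and Zeger \cite{DFZ05}. It is solvable over a finite alphabet. In every linear code for it over a finite field, the ratio of message dimension to edge dimension is at most $10/11$.

\begin{corollary}
For $\mathcal I_{\mathcal N_3}$ and every $n$, we have $\Lip(n)=mn+1$. Every code with differentiable decoders has length at least $mn+n/11$.
\end{corollary}
\begin{IEEEproof}
Write $\ell^*(n)=mn+s$. By Lemma~\ref{lem:net}, either $s\ge n$ or $(n-s)/n\le10/11$. So $s\ge n/11$. Apply Theorem~\ref{th:main} with $\beta=m$, and Theorem~\ref{th:smooth}.
\end{IEEEproof}

The gap can be almost as large as the number of messages. We use the Frankl--Wilson graphs \cite{FW81}. The argument follows Lubetzky and Stav \cite{LS09}, with one of their two finite fields replaced by $\RR$.

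\begin{corollary}
For infinitely many $k$ there is an instance with $k$ messages and $\Lip(1)\le k^{o(1)}$ for which, at every block length $n$, codes with differentiable decoders have length at least $nk^{1-o(1)}$.
\end{corollary}
\begin{IEEEproof}
Let $p$ be a prime. Index the messages by the $(p^2-1)$-subsets of a set of size $p^3$, so that $k\ge p^{p^2-1}$. Client $S$ wants $x_S$ and knows $x_T$, for $T\ne S$, whenever $|S\cap T|\equiv-1\pmod p$.

Over $\mathbb F_p$, broadcast $\sum_{T\supseteq U}x_T$ for each $(p-1)$-set $U$. Adding the symbols with $U\subseteq S$ gives $\sum_T\binom{|S\cap T|}{p-1}x_T$. By Lucas' theorem, the nonzero coefficients are those of $x_S$ and of the messages known to $S$. Hence
\[
\Lip(1)\le\binom{p^3}{p-1}+1\le p^{3p}=k^{o(1)}.
\]

Define the real matrix $A_{ST}=\prod_{j=1}^{p-1}(|S\cap T|-jp+1)$. Its diagonal entries are nonzero, and $A_{ST}=0$ when $S$ knows $x_T$. It is a linear combination of the matrices $\binom{|S\cap T|}{j}$ with $j<p$, so $\rank A\le\sum_{j<p}\binom{p^3}{j}\le p^{3p}$.

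Let $f$ be a real linear code of length $\ell$. The linear map
\[
u\longmapsto\Bigl(f\bigl((A_{ST}u_T)_T\bigr)\Bigr)_S
\]
has rank at most $\ell\rank A$. If its block $S$ vanishes, then client $S$ sees zero broadcast and zero side information, so $A_{SS}u_S=0$. The map is thus injective, and $\ell\ge nk/p^{3p}$. Apply Theorem~\ref{th:smooth}.
\end{IEEEproof}

\section{Conclusion}

We determined the optimal length of real index codes with Lipschitz decoders, and with differentiable decoders. In the first case the full gain of non-linear coding over finite alphabets is available at every block length, up to one transmission. The bound $\beta n$ itself is met only when a linear code meets it. In the second case non-linear coding gains nothing.

The encoder of Lemma~\ref{lem:achieve} is discontinuous, and the Lipschitz constant of its decoders depends on the instance and the block length. By Theorem~\ref{th:smooth}, a stable code that is shorter than every linear code of the same block length must have an encoder that is nowhere differentiable in the open cube. We do not know whether such an encoder can be continuous.

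\end{document}
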